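# From Riemannian to Hadamard manifolds in multiobjective quasiconvex minimization: a sharp radius and rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a quasiconvex multiobjective problem on a complete Riemannian manifold is a problem on a Hadamard manifold written in other variables. With one additional variable, this holds on every normal ball of radius less than $\pi/(2\sqrt\kappa)$ whose sectional curvature is at most $\kappa$. The constant is optimal. For every larger radius and every dimension $n\ge2$, we construct four smooth, strictly convex, coercive objectives that do not become quasiconvex under any continuous parametrization, reaching all efficient points, by a convex subset of a Hadamard manifold, a CAT(0) space or a normed space. This persists under small uniform perturbations. Two further results concern regions in which every point minimizes some strictly convex coercive function. On a strongly convex ball of this kind, finitely many objectives determine a projectively rigid metric up to scale, to any prescribed accuracy. On a sublevel region of this kind, all strictly convex problems have a quasiconvex parametrization with continuously varying segments if and only if there are no conjugate points.

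**Mathematics Subject Classification.** 90C26, 90C29, 53C22.

**Keywords.** Multiobjective minimization, quasiconvex functions, Hadamard manifolds, hidden convexity, conjugate points, projective rigidity.

## 1. Introduction

Rapcsák [17] and Udriste [18] developed optimization on Riemannian manifolds around the observation that a change of metric can make a nonconvex problem convex; see also [5]. Ferreira and Oliveira [8] carried the proximal point method to Hadamard manifolds, where Papa Quiroz, Baygorrea and Maculan [15] proved its convergence for quasiconvex multiobjective problems. Multiobjective descent methods have been analysed under nonnegative curvature [1] and without curvature restrictions [19].

Papa Quiroz, Rocha, Oliveira and Gregório [16] allow quasidistances and an arbitrary complete manifold. Their conclusions concern accumulation points only, and they suggest the loss of Hadamard geometry as one cause. But the metric and the variables are chosen by the modeller. This raises a question about the setting itself: does it contain problems that cannot be rewritten on a Hadamard manifold?

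For one smooth, strictly convex, coercive objective it does not. By the global Morse lemma of Boumal, Criscitiello and Rebjock [3, Thm. 3.3], such a function is a convex quadratic in suitable coordinates. In constant curvature, central projection straightens all geodesics at once, a device used by Martínez-Rubio [13]. By Beltrami's theorem, no other metric can be straightened in this way. We know of no earlier answer for several objectives and variable curvature.

Our aim is to give one. We allow continuous, noninjective changes of variables in any dimension, in the spirit of the lifts of [10], and call them *models* (Definition 2). We prove the following.

1. On a normal ball with curvature at most $\kappa$ and radius less than $\pi/(2\sqrt\kappa)$, all quasiconvex problems have a common Hadamard model of dimension $n+1$ (Theorem 1).
2. Beyond this radius, four strictly convex coercive objectives on $\mathbb R^n$, with a suitable complete metric, may have no model at all (Theorem 2). Every complete metric that makes them quasiconvex has conjugate points.
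3. Call a point a *center* if it minimizes some strictly convex coercive function. On a strongly convex ball of centers where the metric is projectively rigid, finitely many objectives determine the metric up to scale and an arbitrarily small error (Theorem 3). Projective rigidity holds generically.
4. On an open sublevel set of a strictly convex coercive function that consists of centers, conjugate points are exactly what prevents all strictly convex problems from having models (Theorem 4).

The first result is the easy half, and adapts Berestovskii's cone construction [4, Thm. II.3.14]. The second uses the order in which a segment must visit convex sets, an idea that also appears for linear convexity in [11]. The third rests on the classical linearization of projective equivalence, see [7].

Section 2 fixes the tools and the notion of model. Sections 3 to 6 prove the four theorems in order. Section 7 gives an economic reading, and Section 8 contains conclusions.

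## 2. Riemannian geometry tools and models

Throughout, $(M,g)$ is a connected, complete, smooth Riemannian manifold of dimension $n\ge2$, with distance $d$. A Hadamard manifold is complete and simply connected, with nonpositive sectional curvature. For standard facts see [6].

We consider
$$\min\{F(x):x\in M\},\qquad F=(F_1,\dots,F_m).$$
The symbol $\preceq$ denotes the componentwise order, and $\mathcal P(F)$ is the set of Pareto efficient points.

We say that $F$ is *quasiconvex along a path* $\gamma$ if all sublevel sets of each $F_i\circ\gamma$ are intervals. As in [16], $F$ is *quasiconvex* if this holds along every geodesic segment. A smooth quasiconvex function satisfies
$$\operatorname{Hess}f(v,v)\ge0\quad\text{whenever }df(v)=0. \tag{1}$$
Conversely, strict inequality for all such $v\neq0$ implies quasiconvexity.

A smooth function is *strictly convex* if its Hessian is positive definite, and *coercive* if its sublevel sets are compact. A *strictly convex problem* is a map $F$ whose components have both properties.

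Let $\rho$ be strictly convex and coercive. Its sublevel sets are totally convex and, above the minimum, diffeomorphic to closed balls. No nonconstant geodesic loop is based at its minimizer. Geodesics contained in a compact set have bounded length, because there $(\rho\circ\gamma)'$ is bounded and $(\rho\circ\gamma)''\ge c>0$ at unit speed. Hence every map $\exp_a$ is proper.

Put $\chi(t)=\int_0^te^{-1/s}ds$ for $t>0$ and $\chi(t)=0$ for $t\le0$. This function is smooth and unbounded, $0\le\chi'\le1$, and $\chi',\chi''>0$ on $(0,\infty)$.

**Lemma 1.** *Let $H$ be the Hessian of a torsion-free connection, let $\rho$ be smooth and coercive with $H\rho>0$, and let $r<r'$. Suppose that $f$ is smooth near $\{\rho\le r'\}$ and that $Hf\ge0$ on this set. Let $\theta\ge0$ be a smooth cutoff, compactly supported in the domain of $f$ and equal to $1$ near $\{\rho\le r'\}$. For large $C$, the function*
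$$\tilde f=\theta f+C\chi(\rho-r)$$
*is coercive and satisfies $H\tilde f\ge0$. If $Hf>0$ on $\{\rho\le r'\}$, then $H\tilde f>0$.*

*Proof.* We have $H(\chi(\rho-r))\ge\chi'(\rho-r)H\rho$. This form is nonnegative everywhere and positive definite on $\{\rho\ge r'\}$. There a large multiple of it dominates the compactly supported form $H(\theta f)$. □

**Definition 1.** A *segment space* is a topological space $Y$ with a continuous map $\sigma:Y\times Y\times[0,1]\to Y$ such that $\sigma(a,b,0)=a$ and $\sigma(a,b,1)=b$. The path $\sigma(a,b,\cdot)$ is the *segment* $[a,b]$.

Convex subsets of Hadamard manifolds, CAT(0) spaces and normed spaces are segment spaces. So is any space with a quasidistance whose shortest paths can be chosen continuously.

**Definition 2.** A *model* of $F$ over $X\subset M$ is a segment space $Y$ with a continuous map $\Pi:Y\to M$ such that $X\subset\Pi(Y)$ and $F\circ\Pi$ is quasiconvex along every segment. It is a *Hadamard model* if $Y$ is a convex subset of a Hadamard manifold, with its geodesics as segments.

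Changes of metric, changes of coordinates and the addition of variables are all covered. Strictly increasing rescalings of the objectives do not affect the definition.

## 3. Hadamard models on small balls

**Theorem 1.** *Let $\kappa>0$ and $0<R<\min\{\operatorname{inj}(o),\pi/(2\sqrt\kappa)\}$. Suppose that the sectional curvature is at most $\kappa$ on $\bar B(o,R)$. Then there are a compact convex set $Y$ in a Hadamard manifold of dimension $n+1$ and a smooth map $\Pi$ from $Y$ onto $\bar B(o,R)$ that form a model of every quasiconvex $F$.*

*Proof.* Increase $\kappa$ slightly and rescale $g$. We may then assume that the curvature is at most $1$ on $B(o,R_2)$, where $R<R_1<R_2<\min\{\operatorname{inj}(o),\pi/2\}$.

Give $(0,\infty)\times B(o,R_2)$ the metric $\bar g=dr^2+r^2g$, and let $\Pi$ be the projection onto the ball. By the warped product formulas [2], $\bar g$ has nonpositive curvature, and $\Pi$ maps geodesics to monotonically reparametrized, possibly constant, geodesics. Moreover, for functions $u$ on the ball,
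$$\operatorname{Hess}_{\bar g}r^2=2\bar g,\qquad \operatorname{Hess}_{\bar g}(ru)=r\,\Pi^*(\operatorname{Hess}_gu+ug).$$

Write $d_o=d(o,\cdot)$. Hessian comparison gives $\operatorname{Hess}_g\cos d_o+(\cos d_o)g\le0$. Therefore
$$\Psi=r^2-2r\cos d_o+1=(r-\cos d_o)^2+\sin^2d_o$$
is strictly convex. The set $N=\{\Psi<\sin^2R_1\}$ is relatively compact. It is also contractible, since it deformation retracts onto the graph $r=\cos d_o$ over $B(o,R_1)$. The compact set $Y=\{\Psi\le\sin^2R\}$ projects onto $\bar B(o,R)$.

Choose a smooth, convex, nondecreasing function $\zeta$ on $[0,\sin^2R_1)$ that vanishes near $[0,\sin^2R]$ and satisfies $e^{\zeta(s)}\ge(\sin^2R_1-s)^{-1}$ near the right endpoint. Put $\phi=\zeta\circ\Psi$. The metric $e^{2\phi}\bar g$ is complete on $N$, because $d\Psi$ is bounded. For a $\bar g$-orthonormal pair $e_1,e_2$, its sectional curvature is
$$e^{-2\phi}\Big(\bar K(e_1,e_2)-\sum_{j=1}^2\operatorname{Hess}_{\bar g}\phi(e_j,e_j)-|d\phi|^2+\sum_{j=1}^2d\phi(e_j)^2\Big)\le0 .$$
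Thus $N$ is a Hadamard manifold.

On $\ker d\Psi$, the new Hessian of $\Psi$ is $\operatorname{Hess}_{\bar g}\Psi+\zeta'(\Psi)|d\Psi|^2\bar g>0$. Hence $\Psi$ is quasiconvex and $Y$ is convex. The metric is unchanged near $Y$, so the segments of $Y$ project to monotonically traversed geodesics of $M$. □

**Remark 1.** Conformal changes that lower an upper curvature bound on small balls are studied in [12]. They alter the geodesics, so they need not preserve quasiconvexity. Remark 2 will show that, in general, no change of metric on $M$ can replace the additional variable.

## 4. Four objectives without a model

Fix $L\in(\pi/2,7/4)$ and $\tau=1/4$. In the plane with coordinates $(x,y)$, call $y$ the *height*, and consider the four arcs
$$A_\pm=\{(\pm\sin(L+y),y):-L\le y\le\tau\},\qquad B_\pm=\{(\pm\sin(L-y),y):-\tau\le y\le L\}.$$
Their union contains the Jordan curve $J=\{|x|=\sin(L-|y|),\ |y|\le L\}$, with *vertices* $(0,\pm L)$ and $(\pm\sin L,0)$.

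The function $h_\pm=\pm x-\sin(L-y)$ equals $2\cos L\sin y$ on $A_\pm$, and $\cos L<0$. So $A_\pm$ crosses $B_\pm$ at height $0$, and its *tip* $A_\pm\cap\{y\ge0\}$ continues into the interior of $J$. Thus $J$ is a quadrilateral with two reflex angles. We first show that convex sets in a segment space cannot have this pattern.

**Proposition 1.** *The arcs $S\in\{A_\pm,B_\pm\}$ have neighborhoods $N(S)$ for which the following situation is impossible: $Y$ is a segment space, $P:Y\to\mathbb R^2$ is continuous, and $\hat S\subset Y$ are closed sets such that*

*(a) $P^{-1}(S)\subset\hat S\subset P^{-1}(N(S))$;*

*(b) each segment meets each $\hat S$ in an interval of parameters, possibly empty;*

*(c) there are points $a\in\hat A_-\cap\hat A_+$, $b\in\hat B_-\cap\hat B_+$ and $c_\pm\in\hat A_\pm\cap\hat B_\pm$.*

*Proof.* The endpoints $p_\pm=(\pm\sin(L+\tau),\tau)$ of the tips divide the line $y=\tau$ into open rays $\ell_\pm$ and an open interval $\ell_0$. Let
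$$T_\pm=\{0\le y\le\tau,\ \sin(L+y)\le\pm x\le\sin(L-y)\}.$$
The sides of this triangle are a tip, a piece of $B_\pm$, and a horizontal interval. By compactness, we can take the neighborhoods so small that:

- $N(A_-)\cap N(A_+)\subset\{y<-\tau\}$ and $N(B_-)\cap N(B_+)\subset\{y>\tau\}$;
- $N(A_\pm)\cap N(B_\pm)\subset\{y<\tau/2\}$;
- on $N(A_\pm)$, the function $h_\pm$ is positive at height $-\tau/2$ and negative at height $\tau/2$;
- $N(B_\pm)$ misses $T_\mp$ and meets the line $y=\tau$ only in $\ell_\pm$.

Suppose that (a)–(c) hold. Heights in $Y$ are measured through $P$.

*Step 1.* Let $\gamma$ be a segment starting at $a$. Suppose that $\gamma(t)\in\hat A_\pm$, and that $P\gamma(t)$ lies on the tip of $A_\pm$ or has height at least $\tau/2$. We claim that $P\gamma([0,t])$ meets $B_\pm$.

By (b), $\gamma([0,t])\subset\hat A_\pm$. Let $s<t$ be the last time at height $-\tau/2$. Let $t'$ be the first time in $[s,t]$ at height $\tau/2$, or $t'=t$ if there is none. Then $h_\pm$ is positive at time $s$ and nonpositive at time $t'$, and $|y|\le\tau/2$ in between. A zero of $h_\pm$ in this range is a point of $B_\pm$, which proves the claim.

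If $\gamma$ also ends in $\hat B_\pm$, then (b) gives $\gamma(t)\in\hat A_\pm\cap\hat B_\pm$, so its height is less than $\tau/2$. Consequently,
$$\text{a segment from }a\text{ to }\hat B_\pm\text{ has no point of }\hat A_\pm\text{ at height}\ge\tau/2. \tag{2}$$
In particular, its projection avoids $p_\pm$.

*Step 2.* From now on let $\gamma=[a,b]$. Its projection avoids $p_-$ and $p_+$. Let $k_-,k_0,k_+$ be its algebraic intersection numbers with $\ell_-,\ell_0,\ell_+$, counted positively upwards. Their sum is $1$.

The segment $[c_+,b]$ lies in $\hat B_+$. By (2), the map
$$(s,t)\mapsto P\sigma\big(a,\sigma(c_+,b,s),t\big)$$
avoids $p_+$. Hence $P\gamma$ is homotopic in $\mathbb R^2\setminus\{p_+\}$, with fixed endpoints, to the projection of $[a,c_+]$ followed by $[c_+,b]$. The first piece lies in $\hat A_+$, so it stays below height $\tau/2$ by (2). The second meets the line $y=\tau$ only in $\ell_+$. Therefore $k_+=1$. By symmetry $k_-=1$, and so $k_0=-1$.

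*Step 3.* Let $t_*$ be the first time at which $\gamma$ lies in $\hat B_-\cup\hat B_+$. By symmetry, assume $\gamma(t_*)\in\hat B_+$. On $[t_*,1]$ the path stays in $\hat B_+$, so its projection misses $T_-$, $\ell_-$ and $\ell_0$. Before $t_*$ the projection misses $B_\pm$ and hence, by Step 1, both tips.

Thus $P\gamma$ never meets the two curved sides of $T_-$, and its endpoints are outside $T_-$. Its intersection number with the horizontal side of $T_-$ is therefore zero. Since $k_-=1$, it meets the remaining part of $\ell_-$, which is outside $J$. Since $k_0\ne0$, it also meets $\ell_0$, which is inside $J$.

Both visits occur before $t_*$. Between them $P\gamma$ meets $J$, necessarily at a point of $A_j$ for some sign $j$. By (b), $\gamma$ lies in $\hat A_j$ from time $0$ until that moment. This period includes the earlier visit, which is at height $\tau$. This contradicts (2). □

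Next we realize the arcs as minimum sets of convex functions. Let $\beta:\mathbb R\to[0,1]$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-2,2]$ and zero outside $[-3,3]$. Define
$$\Phi(x,y)=-\beta(y)\int_{|x|}^\infty s\beta(s)\,ds,\qquad Hf=D^2f-\Phi_xf_x\,dy^2,$$
where $D^2$ is the Euclidean Hessian. The function $\Phi$ is smooth and compactly supported, with $\Phi\le0$, $\Phi_x=x\beta(x)\beta(y)$ and $\Phi_{xx}\le1$. The operator $H$ is the Hessian of a torsion-free connection. For $\rho=x^2+10y^2$ we have $H\rho\ge2(dx^2+dy^2)$.

**Lemma 2.** *For each arc $S$ there is a smooth coercive function $e_S\ge0$ on $\mathbb R^2$, with $He_S\ge0$, whose zero set is $S$.*

*Proof.* By symmetry take $S=A_+$. Put $z=x-\sin(L+y)$. For $|y|\le2$,
$$Hz=\big(-z+x(1-\beta(x))\big)dy^2 .$$
Where $x(1-\beta(x))$ is nonzero, it has the sign of $z$. Hence $zHz\ge-z^2dy^2$ for $|y|\le2$.

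The interval $I=[-L,\tau]$ has length less than $2$. Let $y_0$ be its midpoint. Since $3/2<\pi/2$, there is a smooth function $\omega>0$ on $\mathbb R$ that equals $\cos\frac32(y-y_0)$ near $I$. We compute
$$H\Big(\frac{z^2}\omega\Big)=\frac2\omega\Big(dz-\frac{z\omega'}\omega dy\Big)^2-\frac{\omega''z^2}{\omega^2}dy^2+\frac{2z}\omega Hz .$$
For $y$ near $I$, this is at least $(\frac94-2)z^2\omega^{-1}dy^2\ge0$. On any compact set it is at least $-C\,dy^2$ for some $C$.

Choose $r$ with $S\subset\{\rho\le r\}$. For large $C_1$, the function
$$f=z^2/\omega+C_1\big(\chi(-L-y)+\chi(y-\tau)\big)$$
satisfies $Hf\ge0$ on $\{\rho\le r+1\}$. It is nonnegative and vanishes exactly on $S$. Lemma 1, with $r'=r+1$, gives $e_S$. □

**Theorem 2.** *Let $n\ge2$ and $R>\pi/2$. There are a complete metric on $\mathbb R^n$, with sectional curvature at most $1$ and $\operatorname{inj}(0)\ge\pi$, and a strictly convex problem $F$ with four objectives, having the following property. For every continuous $G$ sufficiently close to $F$ in the uniform norm, $\mathcal P(G)\subset B(0,R)$ and $G$ has no model over $\mathcal P(G)$.*

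*Proof.* Fix $\pi/2<L<L'<\min\{R,7/4\}$. Write the points of $\mathbb R^n$ as $(x,y,w)$ with $w\in\mathbb R^{n-2}$, and extend $H$ by the same formula.

*The objectives.* The four arcs have no common point, so $\mu=\min_{\mathbb R^2}\max_Se_S$ is positive. Let $r_0$ bound all the $e_S$ at the four vertices. Choose $\eta>0$ with $\{e_S\le2\eta\}\subset N(S)$ for every $S$. Then choose $\Lambda$ such that $\Lambda\chi(\mu)$ and $\Lambda\chi(L'^2-L^2)$ both exceed $r_0+2\eta$. Put
$$\tilde e_S=e_S+\Lambda\chi(|w|^2+e_S-r_0)+\Lambda\chi(y^2-L^2).$$
These functions are coercive, and $H\tilde e_S\ge0$. The set $Z=\{\min_S\tilde e_S\le r_0+2\eta\}$ is compact and lies in $\{|y|<L'\}$. Define
$$F_S=\tilde e_S+\eta'(\rho+|w|^2),$$
where $\eta'>0$ is so small that the added term is at most $\eta/2$ on $Z$. Then $HF_S$ is at least $2\eta'$ times the Euclidean metric.

*The metric.* Let $W=1-\varepsilon^2\Phi\ge1$ and
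$$g=\varepsilon^2dx^2+W^2dy^2+\varepsilon^2|dw|^2 .$$
This metric is complete. It is the product of a flat space and a surface of curvature $\Phi_{xx}/W\le1$. Its only Christoffel symbols that can be nonzero are
$$\Gamma^x_{yy}=W\Phi_x,\qquad\Gamma^y_{xy}=\Gamma^y_{yx}=W_x/W,\qquad\Gamma^y_{yy}=W_y/W .$$
Hence $\operatorname{Hess}_gf-Hf$ vanishes outside $\operatorname{supp}\Phi\times\mathbb R^{n-2}$, and on that set it is $O(\varepsilon^2)(|f_x|+|f_y|)$. Since $\chi'\le1$, the derivatives of $F_S$ in $x$ and $y$ are bounded there. For small $\varepsilon$, all $F_S$ are therefore strictly convex, and so is $\rho+|w|^2$.

In particular, there is no geodesic loop at $0$, and Klingenberg's lemma gives $\operatorname{inj}(0)\ge\pi$. On $Z$ the distance from $0$ is at most $L'+O(\varepsilon)$, so $Z\subset B(0,R)$ for small $\varepsilon$.

*The obstruction.* Let $|G_S-F_S|\le\eta/2$ for all $S$. Then
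$$G_S\ge\tilde e_S-\eta\ \text{ on }\mathbb R^n,\qquad G_S\le\tilde e_S+\eta\ \text{ on }Z. \tag{3}$$
At each vertex, taken with $w=0$, all components of $G$ are at most $r_0+\eta$. The two components belonging to the arcs through that vertex are at most $\eta$. Outside $Z$, all components exceed $r_0+\eta$. Hence $\mathcal P(G)\subset Z$.

For each vertex $v$, minimize $\sum_SG_S$ on the compact set $\{G\preceq G(v)\}$. This gives an efficient point satisfying the same upper bounds as $v$.

Suppose that $(Y,\Pi)$ is a model over $\mathcal P(G)$. Let $P$ consist of the first two coordinates of $\Pi$, and set
$$Y_0=\{u\in Y:\max_SG_S(\Pi u)\le r_0+\eta\},\qquad\hat S=\{u\in Y_0:G_S(\Pi u)\le\eta\}.$$
By quasiconvexity, $Y_0$ is a segment space and condition (b) of Proposition 1 holds. Preimages of the four efficient points give (c).

It remains to check (a). If $u\in\hat S$, then $e_S(Pu)\le2\eta$ by (3), so $Pu\in N(S)$. Conversely, let $u\in Y_0$ with $Pu\in S$. By (3), $\tilde e_{S'}(\Pi u)\le r_0+2\eta$ for every arc $S'$. Thus $\Pi u\in Z$ and $|w|^2+e_{S'}-r_0<\mu$ at $\Pi u$. Taking $S'$ with $e_{S'}(Pu)\ge\mu$ gives $|w|^2<r_0$. Therefore $\tilde e_S(\Pi u)=0$, and $u\in\hat S$ by (3).

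This contradicts Proposition 1, applied to $Y_0$. □

**Corollary 1.** *The constant $\pi/2$ in Theorem 1 cannot be increased. Moreover, let $G$ be as in Theorem 2, let $N$ be a connected complete Riemannian manifold, and let $\Pi:N\to\mathbb R^n$ be continuous with $\mathcal P(G)\subset\Pi(N)$. If $G\circ\Pi$ is quasiconvex, then $N$ has conjugate points.*

*Proof.* The first assertion is immediate. If $N$ had no conjugate points, its universal cover would have unique geodesics depending continuously on their endpoints. It would then be a model. □

## 5. Objectives that determine the metric

**Definition 3.** A point of $M$ is a *center* if it minimizes some strictly convex coercive function.

Every efficient point of a strictly convex problem is a center, since it minimizes a weighted sum of the objectives. The centers form an open set, since a small compactly supported perturbation moves a nondegenerate minimizer to any nearby point.

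**Lemma 3.** *Let $K$ be a compact set of centers and $\delta>0$. There is a strictly convex problem $F$ such that, for every $x\in K$ and every unit covector $\xi$ at $x$, some component satisfies*
$$|dF_i(x)-\xi|<\delta,\qquad|\operatorname{Hess}F_i(x)|<\delta. \tag{4}$$
*This property persists under perturbations that are $C^2$-small on $K$.*

*Proof.* In normal coordinates at $x$, the function $\xi(v)+\delta|v|^2/4$ is strictly convex near $x$ and satisfies (4). Extend it by Lemma 1, using two small sublevel sets of a function for which $x$ is a center. Condition (4) is open in $(x,\xi)$ and in $F_i$, and the set of pairs $(x,\xi)$ is compact. □

We call a closed ball $B$ *strongly convex* if any two of its points are joined by a unique minimizing geodesic, which stays in $B$ and depends smoothly on its endpoints. All sufficiently small balls have this property.

The metric $g$ is *projectively rigid* on $B$ if every smooth metric on the interior of $B$ with the same unparametrized geodesics is a constant multiple of $g$. This is the natural hypothesis here, because quasiconvexity cannot distinguish metrics with the same geodesics.

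**Theorem 3.** *Let $B$ be a strongly convex closed ball of centers on which $g$ is projectively rigid, and let $\varepsilon>0$. There is a strictly convex problem $F$ with the following property. If a smooth map $G$ is sufficiently $C^2$-close to $F$ on $B$ and is quasiconvex for a smooth metric $\bar g$ on $M$, then for some constant $c>0$,*
$$c\,g\le\bar g\le(1+\varepsilon)c\,g\quad\text{on }B.$$

*Proof.* We use an elementary fact twice. If a homogeneous quadratic map $Q$ has $Q(v)$ parallel to $v$ for all $v$, then $Q(v)=\alpha(v)v$ with $\alpha$ linear. Indeed, $v_1Q_j=v_jQ_1$ shows that $v_1$ divides $Q_1$.

*Step 1: the connection.* Let $G$ satisfy (4) on $B$ and be quasiconvex for $\bar g$. Define $\phi$ by $d\mathrm{vol}_{\bar g}=e^{(n+1)\phi}d\mathrm{vol}_g$, and write
$$\bar\nabla_vu-\nabla_vu=d\phi(v)u+d\phi(u)v+E(v,u). \tag{5}$$
The tensor $E$ is symmetric, and $\operatorname{tr}E(v,\cdot)=0$. By the fact above,
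$$\|E\|=\max\{\xi(E(v,v)):|\xi|=|v|=1,\ \xi(v)=0\}$$
is a norm on such tensors.

At a point of $B$, take a maximizing pair $(\xi,v)$ and a component $G_i$ as in (4). Let $v'$ be the orthogonal projection of $v$ onto $\ker dG_i$. For $\delta\le1/2$ we have $|v-v'|\le2\delta$. Applying (1) to $\bar g$ gives
$$dG_i(E(v',v'))\le\operatorname{Hess}_gG_i(v',v')\le\delta .$$
Hence $\|E\|\le\delta+C_n\delta\|E\|$. For small $\delta$, it follows that $\|E\|\le2\delta$ on $B$.

*Step 2: a linear equation.* Put $\Sigma=e^{2\phi}\bar g^{-1}$. The correspondence $\bar g\mapsto\Sigma$ is a bijection onto the positive definite forms on covectors. Its inverse is given by $\bar g^{-1}=(\det\Sigma)\Sigma$, with the determinant taken relative to $g$.

Let $\gamma$ be a $g$-geodesic, and let $\xi$ be a $g$-parallel covector along it with $\xi(\dot\gamma)=0$. By (5),
$$\bar\nabla_{\dot\gamma}\xi=-d\phi(\dot\gamma)\xi-\xi\circ E(\dot\gamma,\cdot).$$
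Therefore
$$\frac d{dt}\Sigma(\xi,\xi)=-2\Sigma\big(\xi\circ E(\dot\gamma,\cdot),\xi\big). \tag{6}$$

*Step 3: compactness.* Suppose that the theorem fails. By Lemma 3 and Step 1, there are metrics $\bar g_j$ that violate the conclusion and have $\|E_j\|\to0$ uniformly on $B$. Rescale them so that $\max_B|\Sigma_j|=1$.

From every $x\in B$, some three other points of $B$ are seen in pairwise nonparallel directions. By compactness, these points can be taken from one finite set. Pass to a subsequence along which $\Sigma_j$ converges on that set.

By (6), the restriction of $\Sigma_j(x)$ to the annihilator of each of the three directions agrees, up to a uniform $o(1)$, with the parallel transport of $\Sigma_j$ from the corresponding point. A quadratic form is determined by its restrictions to three distinct hyperplanes, and locally it can be recovered from them by a linear map that is smooth in $x$.

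Thus $\Sigma_j$ converges uniformly on $B$ to a smooth tensor $\Sigma_\infty\ge0$ that is not identically zero. Moreover, $\Sigma_\infty(\xi,\xi)$ is constant for all $\gamma$ in $B$ and $\xi$ as in Step 2.

*Step 4: the limit.* The positive definite tensor $\Sigma_\infty+g^{-1}$ has the same conservation property. Let $g'$ be the corresponding metric and $E'$ its tensor in (5). By (6),
$$g'(E'(v,u),u)=0\quad\text{whenever }g'(v,u)=0 .$$
The elementary fact gives $g'(E'(v,u),u)=\alpha(u)g'(v,u)$ with $\alpha$ linear. Taking the trace in $u$ shows that $\alpha=0$. So $g'(E'(\cdot,\cdot),\cdot)$ is symmetric in its first two arguments and skew in its last two, and therefore vanishes.

By (5), $g'$ has the same unparametrized geodesics as $g$, so it is a constant multiple of $g$. It follows that $\Sigma_\infty$ is a positive constant multiple of $g^{-1}$. Then $\bar g_j$ converges uniformly on $B$ to a positive multiple of $g$, a contradiction. □

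**Corollary 2.** *In Theorem 3, suppose that $g$ has a positive sectional curvature at an interior point of $B$. Then, for small $\varepsilon$, no such $\bar g$ is a Hadamard metric. If $g$ has a negative sectional curvature at an interior point of $B$, then, for small $\varepsilon$, no such $\bar g$ is complete with nonnegative curvature.*

*Proof.* As $\varepsilon\to0$, the distances of $\bar g/c$ converge to $d$ near any interior point $p$. For unit vectors $u,v$ spanning a plane of curvature $K$ at $p$,
$$d(\exp_ptu,\exp_ptv)^2=t^2|u-v|^2-\tfrac13K|u\wedge v|^2t^4+O(t^5).$$

In a Hadamard manifold, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides. For $K>0$ and small $t$, the points $\exp_p(\pm tu)$, $\exp_p(\pm tv)$ with $u\perp v$ violate this inequality.

In nonnegative curvature, Toponogov's theorem gives $\sum_{i<j}d(x_i,x_j)^2\le3\sum_id(p,x_i)^2$ for any three points $x_i$. For $K<0$ and small $t$, three points at distance $t$ from $p$ and mutual angles $2\pi/3$ violate this inequality. □

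**Remark 2.** The hypotheses are easy to meet. If $\bar g$ has the same geodesics as $g$, then $e^{-4\phi}\bar g(\dot\gamma,\dot\gamma)$ is a first integral of the geodesic flow of $g$ [14]. Kruglikov and Matveev [9] proved that a $C^\infty$-generic metric has, even locally, no homogeneous quadratic first integral other than the constant multiples of $g$. Taking determinants then shows that $\phi$ is constant. So a generic metric is projectively rigid on every ball.

Now take a generic metric close to the Euclidean one on $\mathbb R^n$, with curvature of both signs in a ball $B$ of radius $1$ about $0$. The functions $|x-p|^2$, $p\in B$, remain strictly convex, so both parts of Corollary 2 apply. Adding a large multiple of $\chi(|x|^2-4)$ to all objectives leaves them unchanged on $B$ and confines the efficient set to $\{|x|\le3\}$. There Theorem 1 applies. The resulting problem has a Hadamard model of dimension $n+1$ over its efficient set. Yet it is quasiconvex for no complete metric on $\mathbb R^n$ whose curvature has only one sign.

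## 6. Models and conjugate points

In this section we assume:

**(A)** $\rho$ is strictly convex and coercive, and $U=\{\rho<r\}$ is nonempty and consists of centers.

Two paths with the same initial point are called *$\varepsilon$-close* if the Hausdorff distance between their images and the distance between their endpoints are both less than $\varepsilon$.

**Proposition 2.** *Under (A), let $\Omega\subset U$ be compact and $\varepsilon>0$. There is a strictly convex problem $F$ such that:*

*(a) $\{F\preceq F(x)\}=\{x\}$ for every $x\in\Omega$;*

*(b) every continuous path in $\Omega$ along which $F$ is quasiconvex is $\varepsilon$-close to a geodesic segment.*

*Proof.* Start with the problem given by Lemma 3 for a small $\delta\le1/2$. Along each nonconstant geodesic leaving $x\in\Omega$, some component has positive initial derivative. Convexity then gives (a).

By compactness there is $s\in(0,\delta)$, smaller than the injectivity radius on $\Omega$, such that the component in (4) can be chosen with $|\operatorname{Hess}F_i|<\delta$ on all of $\bar B(x,s)$. The differentials at $x$ of the components with this bound have a convex hull containing the ball of radius $1/2$. Enlarge $F$ by finitely many convex combinations of its components, so that every convex combination is within $\delta s^2$ of one of them on $\Omega$.

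Given a path as in (b), let $x_0$ be its initial point, and let $x_{k+1}$ be its first point after $x_k$ at distance $s$ from $x_k$. This produces finitely many points.

At an intermediate point $x_k$, put $v_\pm=\exp_{x_k}^{-1}x_{k\pm1}$ and $v=v_++v_-$. If $v\ne0$, choose a convex combination $f$ with gradient $-v/(2|v|)$ at $x_k$ and Hessian less than $\delta$ on $\bar B(x_k,s)$. Since $\langle v,v_\pm\rangle=|v|^2/2$,
$$f(x_{k\pm1})\le f(x_k)-|v|/4+\delta s^2/2 .$$
Quasiconvexity of a nearby component gives $f(x_k)\le\max_\pm f(x_{k\pm1})+2\delta s^2$. Hence $|v|\le10\delta s^2$. So the unit tangent of the broken geodesic through the points $x_k$ jumps by at most $10\delta s$ at each vertex.

Let $T$ exceed the length of every geodesic in the closed $1$-neighborhood of $\Omega$. Up to arclength $T$ there are at most $T/s$ jumps, and the exponential map is Lipschitz on compact sets. On this range the broken geodesic therefore stays within $C\delta$ of the geodesic with the same initial tangent, where $C$ does not depend on $\delta$.

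For small $\delta$, the choice of $T$ forces the broken geodesic to have length less than $T$. The original path contains the vertices and stays within $s$ of them. This proves (b). □

**Theorem 4.** *Under (A), the following are equivalent:*

*(i) no geodesic segment in $U$ has conjugate endpoints;*

*(ii) every strictly convex problem on $M$ has a model over $U$.*

*Proof.* Assume (i). For $a\in U$, the map $\exp_a$ is a proper local diffeomorphism from the star-shaped set $\exp_a^{-1}(U)$ onto the simply connected set $U$. It is thus a diffeomorphism. Geodesics in $U$ are therefore unique and depend smoothly on their endpoints, so $U$ itself is a model.

Now assume (ii), and suppose that (i) fails for a geodesic starting at $a$. Beyond a conjugate point, geodesics do not minimize. So $\exp_a^{-1}(U)$ contains a nonempty open set of nonminimizing vectors. This set contains regular points of $\exp_a$, because conjugate points are isolated along geodesics. By Sard's theorem, some regular value $x^*\in U$ has two distinct preimages $v_1,v_2$.

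Choose $\max\{\rho(a),\rho(x^*)\}<r_1<r_2<r$, and put $\Omega=\{\rho\le r_2\}$. Let $F$ be given by Proposition 2, with $\rho$ added as a component. Let $(Y,\Pi)$ be a model of $F$ over $U$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform on $\Omega$.

*An approximate section of $\Pi$.* Triangulate $\Omega$ finely, order the vertices, and choose a preimage $\iota(z)\in Y$ of each vertex $z$. Extend $\iota$ inductively. On a simplex with last vertex $z_k$, put
$$\iota((1-t)z+tz_k)=\sigma(\iota(z),\iota(z_k),t)$$
for $z$ in the opposite face. This defines a continuous map $\iota:\Omega\to Y$.

On each simplex, $F_i\circ\Pi\circ\iota$ is bounded by the maximum of $F_i$ at the vertices. Hence $\Pi\iota(\Omega)\subset\Omega$. By Proposition 2(a) and compactness, $d(\Pi\iota(z),z)<\varepsilon$ if the triangulation is fine enough.

*An approximate section of $\exp_a$.* Fix $\hat a\in\Pi^{-1}(a)$. The path $\Pi[\hat a,\iota(z)]$ lies in $\Omega$. Let $V(z)$ be the set of $v\in T_aM$ for which $t\mapsto\exp_a(tv)$, $t\in[0,1]$, is $\varepsilon$-close to this path. By Proposition 2(b), $V(z)\neq\emptyset$.

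Its diameter is $o(1)$. Otherwise, in the limit we would obtain two different geodesic segments from $a$ in $\Omega$ with the same image. This is impossible, because there are no loops at centers and so both would be embedded.

The sets $\{z:v\in V(z)\}$ are open. A partition of unity therefore gives a continuous map $\nu:\Omega\to T_aM$ with $\nu(z)\in\operatorname{conv}V(z)$. Consequently,
$$d(\exp_a\nu(z),z)=o(1). \tag{7}$$

*Degree.* The star-shaped set $D=\exp_a^{-1}\{\rho<r_1\}$ contains all preimages of $x^*$. For small $\varepsilon$ it misses $\nu(\partial\Omega)$, by (7). So $\nu$ has a constant Brouwer degree $k$ over $D$. By (7) and the product formula,
$$1=\deg(\exp_a\circ\nu,\Omega,x^*)=k\sum_{\exp_av=x^*}\operatorname{sign}\det d(\exp_a)_v .$$
Thus $k\ne0$, and $v_j=\nu(z_j)$ for some $z_1,z_2\in\Omega$.

By (7), both $z_j$ are within $o(1)$ of $x^*$. The image under $\nu$ of a short path between them joins $v_1$ to $v_2$ inside $\exp_a^{-1}B(x^*,o(1))$. This is impossible for small $\varepsilon$, since $\exp_a$ is a diffeomorphism near $v_1$. □

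**Remark 3.** Both cases occur. Condition (i) holds on Hadamard manifolds. On the surface of Section 4, the functions $(x-x_0)^2+C(y-y_0)^2$ show that any given sublevel set of $\rho$ consists of centers when the parameter of the metric is small. The geodesic $x=0$, $|y|\le2$, then has conjugate points.

## 7. Application to consumer demand

As in [16, Sect. 7], let $M$ be a space of consumption states with utilities $-F_1,\dots,-F_m$. A *transition plan* assigns a path to each pair of states. Call it *single-peaked* if, along each of its paths, no utility rises again after it has fallen.

Theorem 2, with $Y=M$ and $\Pi$ the identity, gives four smooth, geodesically strictly concave utilities for which every single-peaked plan is discontinuous. This is so although any two states are joined by a single-peaked path, namely a geodesic. In particular, whatever quasidistance describes the cost of change, its cheapest transitions cannot be both single-peaked and chosen continuously. The impossibility survives small uniform errors in the utilities.

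## 8. Conclusions

– The setting of [16] is strictly larger than the Hadamard setting, even for four smooth, strictly convex, coercive objectives on $\mathbb R^n$, and even when arbitrary continuous parametrizations are allowed. On normal balls with curvature at most $\kappa$ and radius below $\pi/(2\sqrt\kappa)$, one additional variable removes the difference.

– That radius is optimal as a universal constant. It is not a necessary condition for each individual manifold, and we have not treated the borderline radius. We also do not prove that four is the least possible number of objectives in Theorem 2.

– With many objectives, the metric may cease to be a modelling choice (Theorem 3). The numbers of objectives in Theorems 3 and 4 come from compactness and are not estimated. It also remains to decide when the models in Theorem 4 can be taken to be Hadamard models.

## References

[1] G.C. Bento, O.P. Ferreira and P.R. Oliveira, Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds. *J. Optim. Theory Appl.* **154** (2012) 88–107.

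[2] R.L. Bishop and B. O'Neill, Manifolds of negative curvature. *Trans. Amer. Math. Soc.* **145** (1969) 1–49.

[3] N. Boumal, C. Criscitiello and Q. Rebjock, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. Preprint arXiv:2604.07972 (2026).

[4] M.R. Bridson and A. Haefliger, Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999).

[5] J.X. da Cruz Neto, O.P. Ferreira, L.R. Lucambio Pérez and S.Z. Németh, Convex- and monotone-transformable mathematical programming problems and a proximal-like point method. *J. Global Optim.* **35** (2006) 53–69.

[6] M.P. do Carmo, Riemannian Geometry. Birkhäuser, Boston (1992).

[7] M. Eastwood and V.S. Matveev, Metric connections in projective differential geometry, in Symmetries and Overdetermined Systems of Partial Differential Equations. Springer, New York (2008) 339–350.

[8] O.P. Ferreira and P.R. Oliveira, Proximal point algorithm on Riemannian manifolds. *Optimization* **51** (2002) 257–270.

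[9] B. Kruglikov and V.S. Matveev, The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta. *Nonlinearity* **29** (2016) 1755–1768.

[10] E. Levin, J. Kileel and N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.* **209** (2025) 63–111.

[11] C. Lienkaemper, A. Shiu and Z. Woodstein, Obstructions to convexity in neural codes. *Adv. Appl. Math.* **85** (2017) 31–59.

[12] A. Lytchak and S. Stadler, Improvements of upper curvature bounds. *Trans. Amer. Math. Soc.* **373** (2020) 7153–7166.

[13] D. Martínez-Rubio, Global Riemannian acceleration in hyperbolic and spherical spaces, in Proceedings of the 33rd International Conference on Algorithmic Learning Theory. PMLR (2022).

[14] V.S. Matveev and P.J. Topalov, Trajectory equivalence and corresponding integrals. *Regul. Chaotic Dyn.* **3** (1998) 30–45.

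[15] E.A. Papa Quiroz, N. Baygorrea and N. Maculan, Inexact proximal point methods for multiobjective quasiconvex minimization on Hadamard manifolds. *J. Optim. Theory Appl.* **186** (2020) 879–898.

[16] E.A. Papa Quiroz, R.A. Rocha, P. Oliveira and R. Gregório, Proximal algorithm with quasidistances for multiobjective quasiconvex minimization in Riemannian manifolds. *RAIRO-Oper. Res.* **57** (2023) 2301–2314.

[17] T. Rapcsák, Smooth Nonlinear Optimization in $\mathbb R^n$. Kluwer, Dordrecht (1997).

[18] C. Udriste, Convex Functions and Optimization Methods on Riemannian Manifolds. Kluwer, Dordrecht (1994).

[19] X. Wang, J. Wang and C. Li, Convergence analysis of inexact descent algorithm for multiobjective optimizations on Riemannian manifolds without curvature constraints. Preprint arXiv:2103.11074 (2021).
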